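# The Sample Complexity of Two-Step Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct density ratio estimation rests on the belief that estimating two densities separately and dividing them is wasteful. We determine what this two-step approach costs when the two density estimators may be chosen in any way. The log-ratio lies in a given bounded class, closed under flattening and clipping, and the densities are otherwise unrestricted. We introduce a combinatorial quantity $N(\delta)$, the splitting number of the class. We first prove that, if the Rademacher complexity of the class decays polynomially, separate maximum likelihood estimation over an explicit mixture model attains Kullback-Leibler risk $O(\delta^2)$ from a number of samples polynomial in $N(\delta)/\delta$. This estimator is also robust to misspecification. We then prove that every two-step estimator needs at least a fixed power of $N(\delta)/\delta$ samples. The sample complexity is thereby determined up to a polynomial. For example, in the kernel exponential ratio model the best two-step risk is of exact order $1/\log n$, while direct estimation attains $O(n^{-1/2})$.

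**Keywords:** density ratio estimation, Vapnik's principle, minimax risk, mixture models, splitting number.

## 1 Introduction

Density ratios are needed in covariate shift adaptation [16, 17], divergence estimation [11], and case-control studies [12]. Modern methods usually fit the ratio directly. The standard justification is Vapnik's principle [18], which advises against passing through a harder problem, here density estimation.

Kanamori, Suzuki, and Sugiyama [5] tested this justification on three estimators: (A) separate maximum likelihood, (B) logistic regression, and (C) direct Kullback-Leibler minimization. They found that (A) is the most accurate when both densities belong to an exponential family. Under misspecification, only (C) converges in general to the best ratio in the model.

That comparison fixes one density model, so it does not tell us whether the fault lies in the model or in the separation of the two samples. The distinction matters because the errors of two poor density estimates can cancel. A ratio of kernel estimates, for instance, converges for Lipschitz ratios even when the densities are not smooth [6]. Holzmann and Meister [3] obtain optimal rates on classes where the densities cannot be estimated, but for the same reason this does not exclude two-step methods. In classification, Goldberg [2] formalized learning from separately processed classes, and Long, Servedio, and Simon [9] constructed a problem on which it fails. None of these works determines how many samples the two-step approach needs for a given ratio model.

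In this paper, we answer that question up to a polynomial. The answer is the *splitting number* $N(\delta)$: the size of the largest set that the log-ratios can split recursively into single points, with a margin that grows with the imbalance of each split.

We first prove that the method (A), run on a suitable mixture model, attains risk $O(\delta^2)$ from polynomially many samples in $N(\delta)/\delta$. The mixture model need not approximate either density, and the bound extends to misspecified ratio models.

We then prove that no pair of density estimators can do better than a fixed power of $N(\delta)/\delta$. The proof gives Vapnik's principle a literal meaning. From any accurate two-step ratio estimator, we extract an estimator of the log-density itself.

## 2 Density Ratio Estimation

This section fixes the problem and the two types of estimators.

### 2.1 Problem Formulation

We observe independent samples $X\sim P^n$ and $Y\sim Q^n$ on a measurable space $\mathcal X$, and we wish to estimate $r^*=dP/dQ$. Write $\mu(h)=\int h\,d\mu$ and $[y]_a^b=\min\{b,\max\{a,y\}\}$.

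A ratio model is a nonempty class $\mathcal F$ of functions $f:\mathcal X\to[-1,1]$. We put
$$r_f=e^f/Q(e^f),\qquad Q^f=r_f\,Q .$$
The model is correctly specified if $P=Q^f$ for some $f\in\mathcal F$. The distribution $Q$ is unknown and arbitrary.

We assume that the model contains the flattened [16] and clipped versions of its members:
$$t[f]_a^b\in\mathcal F\qquad(f\in\mathcal F,\ 0\le t\le1,\ -1\le a\le b\le1).\tag{1}$$
Any class $\mathcal F_0$ *generates* such a model, consisting of all $t[f]_a^b$ with $f\in\mathcal F_0$.

Throughout, $0<\delta\le1$, and $c,C$ denote positive absolute constants that may change between occurrences. Suprema and near-maximizers are assumed measurable.

### 2.2 Measure of Accuracy

As in [5], we use the unnormalized Kullback-Leibler divergence and its expectation over the samples:
$$\mathrm{UKL}(r)=\int\Big(r^*\log\frac{r^*}{r}-r^*+r\Big)dQ,\qquad J(\hat r)=\mathbb E\,\mathrm{UKL}(\hat r).$$
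The *worst-case risk* is the supremum of $J(\hat r)$ over all correctly specified pairs $(P,Q)$.

### 2.3 Two-Step Estimation

A *two-step estimator* has the form
$$\hat r(x)=\hat p_X(x)/\hat q_Y(x),$$
where $\hat p_X$ and $\hat q_Y$ are positive functions computed from $X$ alone and from $Y$ alone. The two procedures may differ, and may depend in any way on $\mathcal F$ and $n$. Let $n_{\rm two}(\varepsilon)$ be the least $n$ at which some two-step estimator has worst-case risk at most $\varepsilon$.

In [5], the quotient is also normalized empirically. To cover this, we call $\hat Z\hat p_X/\hat q_Y$ a *rescaled* two-step estimator, where the scalar $\hat Z>0$ may depend on both samples.

### 2.4 Direct Estimation

With independent random signs $\sigma_i$, define
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),\qquad \rho_n=\mathfrak R_n(\mathcal F)+n^{-1/2}.$$
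Let $P_n,Q_n$ be the empirical distributions. The method (C) [11, 17] maximizes $P_n(\log r)-Q_n(r)$, to within $1/n$, over $r=e^{f+\theta_0}$ with $f\in\mathcal F$ and $|\theta_0|\le1$. It satisfies the standard bound (Appendix A)
$$J(\hat r_{\rm C})\le\inf_{f\in\mathcal F}\mathrm{UKL}(r_f)+C\rho_n.\tag{2}$$

## 3 Splitting Number and Mixture Model

We now define the complexity measure and the density model built from it. All proofs are in the appendices.

### 3.1 Splitting Number

Two sets are *separated by* $\gamma>0$ if, for some $f\in\mathcal F$, every value of $f$ on one set exceeds every value on the other by at least $\gamma$.

A single point is *$\delta$-splittable*. A larger finite set $S$ is $\delta$-splittable if it is the union of two $\delta$-splittable sets $S_0,S_1$ that are separated by $\delta\kappa^2$, where
$$\kappa=\max\{3,\ |S|/|S_0|,\ |S|/|S_1|\}.$$
Such a set carries a binary tree whose nodes are subsets of $S$ and whose leaves are its points. We write $\kappa_v$ for the value of $\kappa$ at an internal node $v$.

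Let $N(\delta;A)$ be the supremum of the sizes of $\delta$-splittable subsets of $A$, with $N(\delta;\emptyset)=0$. The **splitting number** is $N(\delta)=N(\delta;\mathcal X)$. Flattening and clipping do not enlarge separations, so a class and the model it generates have the same splitting number.

For comparison, let $\ell(\gamma)$ be the supremum of the depths of complete binary trees of sets in which siblings are separated by $\gamma$. This is the sequential fat-shattering dimension [8, 13] with points and functions interchanged.

**Lemma 1**

*(i) Let $A_0,A_1\subset A$ be separated by $\delta m^2$ for an integer $m\ge3$, and put $N_i=N(\delta;A_i)$. Then*
$$N_0+N_1\le N(\delta;A)\qquad\text{or}\qquad\min\{N_0,N_1\}\le N(\delta;A)/m.$$

*(ii) Every split has $1/\kappa_v\ge\delta$, and $2^{\ell(9\delta)}\le N(\delta)\le\delta^{-\ell(9\delta)}$.*

The dimension $\ell$ does not determine $N$ up to a polynomial. Consider the indicators of the sets $\{x:(x_1,\dots,x_j)=a\}$, $j\le d$, and let $\delta\le1/9$. On both $\{0,1\}^d$ and $\mathbb N^d$ we have $\ell(9\delta)=d$, since each move into such a set lengthens the common prefix. On the first domain, $N(\delta)=2^d$. On the second, splitting off one symbol at a time gives $N(\delta)\ge\lfloor\delta^{-1/2}\rfloor^d$.

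### 3.2 Mixture Model for the Method (A)

Suppose $N(\delta)<\infty$. A *ramp* is a function $[\pm(f-s)/\delta]_0^1$ with $f\in\mathcal F$ and $s\in\mathbb R$. Let $\mathcal B$ consist of the functions
$$b=\frac{e^{-k\delta^2}\,\psi}{N(\delta;\{\psi>0\})^5},\qquad \psi=\min\{1,\psi_1,\dots,\psi_k\}\not\equiv0,$$
where $k\ge0$ and the $\psi_i$ are ramps. These resemble uniform densities on cells, with a power of the splitting number serving as volume. Define
$$\mathcal H=\beta+\operatorname{conv}\mathcal B,\qquad\beta=\delta^2N(\delta)^{-5},$$
where conv denotes finite convex combinations.

Members of $\mathcal H$ take values in $[\beta,2]$. Thus $h/2$ is a sub-probability density with respect to any probability measure on $\mathcal X$. Placing the missing mass on an unobserved extra point makes $\mathcal H$ an ordinary mixture model.

Let $\hat p$ and $\hat q$ maximize $P_n(\log h)$ and $Q_n(\log h)$, respectively, over $h\in\mathcal H$ to within $1/n$. We set
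$$\hat r_{\rm A}=\hat p/\hat q.$$

## 4 Accuracy Analysis for Separate Maximum Likelihood

A mixture likelihood is maximized by components that maximize a linear functional [7]. The next lemma shows that every log-ratio is nearly constant on such a component. It is related to the use of rank to find nearly homogeneous sets in stable regularity [10].

**Lemma 2** *Let $\mu$ be a nonzero finite measure and $m^*=\sup_{b\in\mathcal B}\mu(b)$. For every $b\in\mathcal B$ and $f\in\mathcal F$ there is $a\in[-1,1]$ with*
$$\int(f-a)^2\,b\,d\mu\le C\big(\delta^2m^*+m^*-\mu(b)\big).$$

Multiplying a fitted mixture by $r_f$ is therefore almost the same as changing its mixing weights. To use this, define
$$\eta(h)=\sup_{h'\in\mathcal H}Q(h'/h)-1,\qquad\mathcal E_P(h)=\sup_{h'\in\mathcal H}P(\log h')-P(\log h).$$

**Lemma 3** *Let $r^*\in L^2(Q)$, $h,\tilde h\in\mathcal H$, and $f\in\mathcal F$. With $\eta=\eta(h)$,*
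$$\mathrm{UKL}(\tilde h/h)\le\mathrm{UKL}(r_f)+C\|r^*-r_f\|_{L^2(Q)}\sqrt{\delta^2+\eta}+C(\delta^2+\eta)+\mathcal E_P(\tilde h).$$

Bounding the two sampling errors gives the following theorem.

**Theorem 4** *Suppose $\rho_n\le(\delta/N(\delta))^{15}$. For every pair $(P,Q)$ with $r^*\in L^2(Q)$ and every $f\in\mathcal F$,*
$$J(\hat r_{\rm A})\le\mathrm{UKL}(r_f)+C\delta\|r^*-r_f\|_{L^2(Q)}+C\delta^2 .$$
*In particular, the worst-case risk of $\hat r_{\rm A}$ is at most $C\delta^2$.*

The coefficient of $\mathrm{UKL}(r_f)$ is one. Hence, when the splitting numbers are finite and $\rho_n\to0$, a suitable density model removes the excess risk of the method (A) under misspecification. The remaining cost is the sample size, which we now show to be necessary.

## 5 Accuracy Analysis for Arbitrary Two-Step Estimators

Fix a $\delta$-splittable set $S$ with $M=|S|\ge2$, together with its tree. For each internal node $v$, put $\gamma_v=\delta\kappa_v^2$. By (1), there is $f_v\in\mathcal F$ that takes values in an interval of length $\gamma_v$ and equals opposite endpoints on the two children of $v$. We call $S$ *anchored* if some point $o$ is separated from $S$ by $\max_v\gamma_v$.

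Fix an estimator with worst-case risk at most $\varepsilon\le1$. We treat two cases together. For a distribution $\mu$ on $S$, with $1_x$ denoting a point mass, we use the following notation.

- If the estimator is two-step, $Q_\mu=\mu$ and $g_Y=\log\hat q_Y$.
- If it is rescaled and $S$ is anchored, $Q_\mu=(\mu+1_o)/2$ and $g_Y=\log\hat q_Y-\log\hat q_Y(o)$.

On the support of $\mu$, define
$$G_\mu(x)=\mathbb E_{Y\sim Q_\mu^n}\,g_Y(x),\qquad U_\mu(x)=G_\mu(x)-\log\mu(x).$$
Thus $U_\mu$ is the bias of the log-density estimate. It may be large, but it can change only slowly under tilting.

**Lemma 5** *Let $\mu'\propto e^{tf_v}\mu$ with $|t|\le1$. Then*
$$\mathbb E_{Y\sim Q_\mu^n}\|g_Y-G_\mu\|_{L^1(\mu)}\le C\sqrt\varepsilon,\qquad\|U_{\mu'}-U_\mu\|_{L^1(\mu)}\le C\sqrt\varepsilon .$$

We tilt $\mu$ repeatedly until it is nearly a point mass at $x$. There the bias is close to $G_{1_x}(x)$, which can be computed without data. To keep the number of tilts small, we draw $\mu$ from a sparse random cascade, borrowing ideas from multiplicative cascades [4] and tree codes [14].

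**Lemma 6** *There is an absolute constant $c_1>0$ such that, if $2n/\delta\le M^{c_1}$, some random distribution $\mu$ on $S$ has the following properties. Given $\mu$, draw $x\sim\mu$ and $Y\sim Q_\mu^n$ independently. Say that a statistic $T(x,Y)$ fails if $|T-\log\mu(x)|\ge\frac1{16}\log M$.*

*(i) Every statistic fails with probability at least $0.4$.*

*(ii) The statistic $T=g_Y(x)-G_{1_x}(x)$ fails with probability at most $0.2+C\sqrt\varepsilon/\delta$.*

For small $\varepsilon/\delta^2$ the two statements are incompatible, which yields the lower bound.

**Theorem 7** *There is an absolute constant $c>0$ such that, if $N(\delta)\ge2$, every two-step estimator with worst-case risk at most $c\delta^2$ satisfies*
$$n\ge(N(\delta)/\delta)^c .$$
*Every rescaled two-step estimator with this risk satisfies $n\ge(|S|/\delta)^c$ for each anchored $\delta$-splittable set $S$ with $|S|\ge2$.*

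When $N(\delta)=\infty$, no sample size suffices. Either half of a complete tree is anchored by a point of the other half. So the second statement always applies with $|S|=2^{k-1}$ for $2\le k\le\ell(9\delta)$.

Theorems 4 and 7 together give our main result.

**Theorem 8** *Suppose $\rho_n\le(V/n)^a$ for some $V,a>0$ and all $n$. Whenever $N(\delta)\ge2$,*
$$n_{\rm two}(c\delta^2)\ \ge\ \Big(\frac{N(\delta)}\delta\Big)^{c},\qquad n_{\rm two}(C\delta^2)\ \le\ \Big\lceil V\Big(\frac{N(\delta)}\delta\Big)^{15/a}\Big\rceil .$$
*The upper bound is attained by separate maximum likelihood estimation.*

By (2), the direct method needs only $\lceil V(C/\varepsilon)^{1/a}\rceil$ samples for risk $\varepsilon$. Up to a polynomial, the splitting number is therefore the price of processing the two samples separately.

## 6 Monotone and Exponential Models

We evaluate this price for three standard models. The last two are the exponential ratio model of [5], with $x$ standing for the sufficient statistic.

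**Corollary 9** *For the models generated by the following classes and all sufficiently small $\varepsilon$, the sample sizes are as shown. The constants depend only on $p$. The same orders hold for rescaled two-step estimators.*

| | Log-ratios | $\log n_{\rm two}(\varepsilon)$ | Samples sufficient for (C) |
|---|---|---|---|
| (a) | nondecreasing on $\{1,\dots,K\}$, $K\ge4$ | $\Theta(\log(K/\varepsilon))$ | $O(\varepsilon^{-2})$ |
| (b) | $\theta^\top x$ on $[-1,1]^d$, $\lVert\theta\rVert_1\le1$ | $\Theta(d\log(1/\varepsilon))$ | $O(\varepsilon^{-2}\log 2d)$ |
| (c) | $\theta^\top x$ on the unit ball of $\ell_p$, $2\le p<\infty$, $\lVert\theta\rVert_{p/(p-1)}\le1$ | $\Theta(\varepsilon^{-p/2})$ | $O(\varepsilon^{-2})$ |

*In (c), the minimax two-step risk is of exact order $(\log n)^{-2/p}$. This also holds for the linear class without its clipped versions.*

By (a), no two-step estimator is uniformly consistent for monotone ratios on the real line. In (b), a parametric ratio model forces the nonparametric rate $n^{-\Theta(1/d)}$. Case (c) with $p=2$ is the kernel exponential model in the worst case over bounded kernels.

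## 7 Conclusions

We determined the sample complexity of two-step density ratio estimation up to a polynomial and a constant factor in the accuracy. Separate maximum likelihood is optimal in this sense among all two-step methods, and it can be made robust to misspecification. Its disadvantage against direct estimation is the splitting number, which no choice of density estimators avoids.

These results assume no knowledge of the densities beyond their ratio. With such knowledge, the method (A) can be the best choice [5]. We have not optimized the exponents or considered computation. For rescaled estimators on general classes, Lemma 1(ii) leaves a factor $\log(1/\delta)$ between our bounds on $\log n$. Nonlinear post-processing of the quotient is outside the scope of the lower bound.

## A Rademacher Complexity

We use the following standard facts about a bounded class $\mathcal G$ [15, Chapter 26].

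- $\mathbb E\sup_{g\in\mathcal G}(P_n-P)(g)\le2\mathfrak R_n(\mathcal G)$.
- Composition with an $L$-Lipschitz function multiplies $\mathfrak R_n$ by at most $L$.
- $\mathfrak R_n$ is unchanged by convex hulls, a change of sign, or addition of a fixed function. It is subadditive under sums of classes.

Since $2\min\{u,v\}=u+v-|u-v|$, it is also subadditive under pointwise minima and maxima. It is subadditive under unions of classes containing $0$, because each supremum is then nonnegative. For such a class, multiplication by factors in $[0,1]$ stays within the convex hull.

The constants in $[-s,s]$ have complexity at most $s/\sqrt n$. Hence generating a model from $\mathcal F_0$ adds at most $2/\sqrt n$ to $\mathfrak R_n$.

Finally, $\mathrm{UKL}(e^g)$ equals $Q(e^g)-P(g)$ plus a constant. Applying the first two facts to $g=f+\theta_0$ gives (2).

## B Proof of Lemma 1

(i) We first show that a splittable set with at least two points has a splittable subset with one point fewer. This is clear for two points. Otherwise, by induction, delete a point from a largest child of the root. If the children had different sizes, $\kappa$ does not increase. If both had size $k\ge2$, it remains $3$, because $(2k-1)/(k-1)\le3$.

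We may now assume $1\le N_1\le N_0\le N(\delta;A)<\infty$. Choose splittable subsets of $A_1$ and $A_0$ of sizes $N_1$ and $\min\{N_0,(m-1)N_1\}$. Their union has $\kappa\le m$ and is therefore splittable. Thus $N(\delta;A)\ge\min\{N_0+N_1,mN_1\}$.

(ii) At any split, $9\delta\le\delta\kappa_v^2\le2$, so $1/\kappa_v\ge\sqrt{\delta/2}\ge\delta$. A complete tree with one point per leaf has $\kappa_v=3$ throughout, which gives the lower bound on $N(\delta)$.

Conversely, let $k$ be the least depth of a leaf in the tree of a splittable set $S$. Each child holds at least a fraction $\delta$ of its parent, so $|S|\le\delta^{-k}$. The first $k$ levels form a complete tree, so $k\le\ell(9\delta)$. ∎

## C Proof of Lemma 2

Let $A=\{b>0\}$ and $\nu=e^{-\delta^2}b\mu/m^*$. Write the total mass of $\nu$ as $1-\zeta$, so that
$$0<\zeta\le\delta^2+1-\mu(b)/m^*.$$
Let $a\in[-1,1]$ be a median of $f$ under $\nu$. It suffices to prove $\int(f-a)^2d\nu\le C(\delta^2+\zeta)$. This is trivial if $\zeta>1/16$, so assume $\zeta\le1/16$.

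Put $t(s)=\nu(f>s)$. For an integer $m\ge3$ and $s'=s+(m^2+2)\delta$, define
$$L=\frac{N(\delta;A\cap\{f<s+\delta\})}{N(\delta;A)},\qquad R=\frac{N(\delta;A\cap\{f>s'-\delta\})}{N(\delta;A)}.$$
If $L>0$, adjoining the ramp $[(s+\delta-f)/\delta]_0^1$ to those defining $b$ gives some $b'\in\mathcal B$. It equals $e^{-\delta^2}L^{-5}b$ on $\{f\le s\}$. Since $\mu(b')\le m^*$, we get $\nu(f\le s)\le L^5$, which also holds when $L=0$. Likewise, $\nu(f\ge s')\le R^5$.

Suppose $\zeta+t(s)<2/3$. Then $L\ge L^5\ge1-\zeta-t(s)>1/m$. The sets defining $L$ and $R$ are separated by $\delta m^2$, so Lemma 1(i) gives $R\le1-L$ or $R\le1/m$. Hence
$$t\big(s+(m^2+2)\delta\big)\le\max\{\zeta+t(s),\,1/m\}^5.\tag{3}$$

Set $s_2=a+11\delta$ and $s_j=s_{j-1}+(4^j+2)\delta$ for $j\ge3$. Then $s_j-a\le2\cdot4^j\delta$. Taking $m=3$ in (3) gives $t(s_2)\le(9/16)^5<2^{-4}$.

Let $j^*\ge3$ be the largest $j$ with $2^{-j}\ge2\zeta$. For $3\le j\le j^*$, the bound $t(s_{j-1})\le2^{-j-1}$ and (3) with $m=2^j$ imply $t(s_j)\le2^{-5j}$. By induction, this holds for all such $j$. In particular, $t(s_{j^*})\le4\zeta$. Therefore
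$$\int(f-a)_+^2\,d\nu\le(s_3-a)^2+\sum_{j\ge4}(2\cdot4^j\delta)^2\,2^{-5(j-1)}+16\zeta\le C(\delta^2+\zeta).$$
The lower tail is treated symmetrically. ∎

## D Proof of Lemma 3

Write $h=\sum_z\pi_zh_z$ with $h_z=\beta+b_z$ and $b_z\in\mathcal B$. Put $\mu=Q/h$ and $m_z=\mu(h_z)$. Then
$$\sum_z\pi_zm_z=1,\qquad m_z\le1+\eta,\qquad m^*\le1+\eta.$$
The constant $N(\delta)^{-5}$ belongs to $\mathcal B$, so $\mu(\beta)\le\delta^2m^*$. Consequently,
$$\sum_z\pi_z\big(m^*-\mu(b_z)\big)\le\eta+\delta^2m^*.$$

Let $\mathsf E$ denote expectation under the joint law $\pi_zh_z(x)\mu(dx)$ of $(x,z)$. Its $x$-marginal is $Q$. Choose $a_z$ for $b_z$ by Lemma 2, and put $\Delta=a_z-f(x)\in[-2,2]$. Summing Lemma 2 over $z$ with weights $\pi_z$, and adding $4\mu(\beta)$, gives
$$\mathsf E\Delta^2\le C(\delta^2+\eta).\tag{4}$$

Define $Z=Q(e^f)$, $Z'=\sum_z\pi_ze^{a_z}$, and
$$h'=\frac1{Z'}\sum_z\pi_ze^{a_z}h_z\in\mathcal H.$$
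By Jensen's inequality, $\log(h'/h)(x)\ge\mathsf E[a_z\mid x]-\log Z'$.

Since $\sum_z\pi_z(1-m_z)_+=\sum_z\pi_z(m_z-1)_+\le\eta$, we have $Z'\le\mathsf Ee^{a_z}+e\eta$. Thus
$$\log(Z'/Z)\le Z'/Z-1\le\mathsf E[r_f(e^\Delta-1)]+e^2\eta.$$
Combining the last two bounds,
$$P\Big(\log\frac{r_fh}{h'}\Big)\le\mathsf E[r_f(e^\Delta-1-\Delta)]+\mathsf E[(r_f-r^*)\Delta]+e^2\eta.\tag{5}$$
The first term is at most $C\,\mathsf E\Delta^2$. The second is at most $\|r^*-r_f\|_{L^2(Q)}(\mathsf E\Delta^2)^{1/2}$.

Finally,
$$\mathrm{UKL}(\tilde h/h)-\mathrm{UKL}(r_f)=P\Big(\log\frac{r_fh}{h'}\Big)+P\Big(\log\frac{h'}{\tilde h}\Big)+\big(Q(\tilde h/h)-1\big).$$
The last two terms are at most $\mathcal E_P(\tilde h)$ and $\eta$. Inserting (4) and (5) completes the proof. ∎

## E Proof of Theorem 4

Write $N=N(\delta)$. All ramps arise with $|s|\le2$, so by Appendix A they have complexity at most $C\rho_n/\delta$. Minima of $k$ ramps have at most $k$ times this complexity. Hence
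$$\mathfrak R_n(\mathcal B)\le n^{-1/2}+\sum_{k\ge1}ke^{-k\delta^2}\,C\rho_n/\delta\le C\delta^{-5}\rho_n.$$
The logarithm is $1/\beta$-Lipschitz on $[\beta,\infty)$. Symmetrization therefore gives
$$\mathbb E\,\mathcal E_P(\hat p)\le1/n+2\mathfrak R_n(\log\mathcal H)\le CN^5\delta^{-7}\rho_n,$$
and the same bound holds for $\mathbb E\,\mathcal E_Q(\hat q)$.

For $h'\in\mathcal H$, put $u=h'/\hat q-1\in[-1,2/\beta]$ and $t=\delta^2\beta^2/4$. The function $(1-t)\hat q+th'$ belongs to $\mathcal H$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\mathcal E_Q(\hat q)\ge Q(\log(1+tu))\ge tQ(u)-4t^2/\beta^2.$$
Taking the supremum over $h'$ gives $\eta(\hat q)\le\delta^2+\mathcal E_Q(\hat q)/t$. Thus
$$\mathbb E\,\eta(\hat q)\le\delta^2+CN^{15}\delta^{-13}\rho_n.$$
By the assumption on $\rho_n$, both $\mathbb E\,\eta(\hat q)$ and $\mathbb E\,\mathcal E_P(\hat p)$ are at most $C\delta^2$. Apply Lemma 3 with $(h,\tilde h)=(\hat q,\hat p)$ and use Jensen's inequality for the square root. ∎

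## F Proof of Lemma 5

Let $\phi(y)=e^y-1-y$, so that $\mathrm{UKL}(\hat r)=P(\phi(\log(\hat r/r^*)))$ for a correctly specified pair. We have $\phi(y)\ge\phi(-|y|)$. On $[0,\infty)$, the function $y\mapsto\phi(-y)$ is convex and at least $\min\{y,y^2\}/3$. Since $e^{-2}\le r^*\le e^2$, Jensen's inequality gives
$$\mathbb E\|\log(\hat r/r^*)\|_{L^1(Q)}\le C\sqrt\varepsilon.\tag{6}$$

Consider first a two-step estimator. Let $Q$ be finitely supported and $P=Q^f$. Define the finite sums
$$A_P=\mathbb E_{X\sim P^n}\log\hat p_X,\qquad B_Q=\mathbb E_{Y\sim Q^n}\log\hat q_Y,$$
and let $\log P$ and $\log Q$ denote the log-mass functions. Moving the expectation in (6) inside the norm gives
$$\|A_P-B_Q-\log P+\log Q\|_{L^1(Q)}\le C\sqrt\varepsilon.$$
Since $0\in\mathcal F$, we also have $\|A_P-B_P\|_{L^1(P)}\le C\sqrt\varepsilon$. The two norms agree within a factor $e^2$, so
$$\|(B_P-\log P)-(B_Q-\log Q)\|_{L^1(Q)}\le C\sqrt\varepsilon.\tag{7}$$
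Interchanging $P$ and $Q$ shows that (7) also holds for $P=Q^{-f}$. This proves the second claim.

For the first claim, apply (6) to the pair $(Q,Q)$ and move only the expectation over $X$ inside. This gives $\mathbb E\|A_Q-\log\hat q_Y\|_{L^1(Q)}\le C\sqrt\varepsilon$. Then replace $A_Q$ by $B_Q$.

For a rescaled estimator, subtract from every function its value at $o$. This cancels $\log\hat Z$, and it preserves (6) up to a constant whenever $Q(o)$ is bounded below by an absolute constant. The preceding arguments then apply unchanged.

It remains to connect $Q_\mu$ to $Q_{\mu'}$. Tilting by $tf_v$ changes $\log(Q(S)/Q(o))$ by at most $\gamma_v$. The clipped anchoring function is constant on $S$ and differs at $o$ by at least $\gamma_v$. A second tilt, by a multiple in $[-1,1]$ of this function, therefore restores $Q(o)=1/2$. The mass of $o$ stays at least $1/(1+e^2)$, so two applications of (7) suffice. ∎

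## G Proof of Lemma 6

The assumption implies $M\ge2^{1/c_1}$ and $\log(1/\delta)\le c_1\log M$. We take $c_1$ small enough for the numerical bounds below.

For an internal node $v$, put $\alpha_v=1/\kappa_v$. For a child $v'$ of $v$, put $p(v')=|v'|/|v|$. Then $\delta\le\alpha_v\le p(v')\le1-\alpha_v$. Along each path from the root to a leaf, $\sum\alpha_v\le\sum\log(1/p(v'))=\log M$. Averaging over the leaves gives
$$\sum_v\alpha_v|v|/M\le\log M.\tag{8}$$

**Construction of $\mu$.** Call a node *top* if $|v|>M^{2/3}$, *middle* if $M^{1/3}<|v|\le M^{2/3}$, and *bottom* otherwise. Let $\mathcal C_1$ be the set of maximal non-top nodes, and $\mathcal C_2$ the set of maximal bottom nodes. Each partitions $S$. Their members have sizes at least $\delta M^{2/3}$ and $\delta M^{1/3}$, respectively.

Draw the following independently:

- a fair bit $\xi_v$ for each internal node;
- a selected child of each internal node, with probabilities $p$;
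- a fair bit $\Omega_u$ for each $u\in\mathcal C_1$.

A top node is *open* if $\xi_v=1$. A middle node $v\subset u\in\mathcal C_1$ is open if $\xi_v=\Omega_u=1$. All other internal nodes are *closed*.

Start with mass one at the root. An open node divides its mass between its children in the proportions $p$. A closed node passes all its mass to its selected child. Let $\mu$ be the resulting distribution on $S$.

Given all the bits, $\mathbb E\mu(v)=|v|/M$. Hence $x\sim\mu$ is uniform on $S$ and independent of $(\xi,\Omega)$.

**Proof of (i).** Let $u\in\mathcal C_1$ contain $x$, and let $v_x$ denote the child of $v$ containing $x$. Let $L_1$ and $L_2$ be the sums of $\xi_v\log(1/p(v_x))$ over the top and the middle nodes containing $x$, respectively. Every closed node on this path must have selected $v_x$, so
$$\mu(u)=e^{-L_1},\qquad-\log\mu(x)=L_1+\Omega_uL_2.$$

Given $x$, each $L_i$ has mean at least $\frac12\log(\delta M^{1/3})\ge\frac17\log M$. Its variance is at most $\frac14\log(1/\delta)\log M\le c_1\log^2M$. By Chebyshev's inequality, both are at least $\frac18\log M$ with probability at least $0.9$. In that case, $Y$ meets $u$ with conditional probability at most $nM^{-1/8}\le0.1$. Thus the event
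$$E=\{L_1,L_2\ge\tfrac18\log M,\ \ Y\text{ misses }u\}$$
has probability at least $0.8$.

Consider the joint law of $(\xi,\Omega,x,Y)$, with the selected children averaged out. Given the bits, the probability of $(x,Y)$ is $\mathbb E[\mu(x)\prod_jQ_\mu(Y_j)]$. If $Y$ misses $u$, the selections inside $u$ affect only the share of $\mu(u)$ passed to $x$. This share has mean $1/|u|$ for either value of $\Omega_u$.

Flipping $\Omega_u$ is therefore a probability-preserving involution of $E$. It leaves $T$ unchanged and changes $\log\mu(x)$ by $L_2\ge\frac18\log M$. So $T$ fails on at least half of $E$.

**Tilting toward a leaf.** Let $v',v''$ be the children of $v$. Let $d_{v'}:S\to[0,1]$ be the affine function of $f_v$ that equals $0$ on $v'$ and $1$ on $v''$. Then $d_{v'}+d_{v''}=1$. Define
$$\omega_{v'}=(\alpha_v/4)^{d_{v'}},\qquad w_S=1,\qquad w_{v'}=w_v\,\omega_{v'},\qquad\mu_v\propto w_v\mu.$$
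Note that $w_v=1$ on $v$. The weight remaining outside a node of positive mass is
$$R_v=\mathbf 1\{\mu(v)>0\}\sum_{y\notin v}\mu(y)w_v(y).$$

We can pass from $\mu_v$ to $\mu_{v'}$ by
$$\Big\lceil\frac{\log(4/\alpha_v)}{\gamma_v}\Big\rceil\le\frac{\alpha_v^2\,(\log(4/\alpha_v)+2)}{\delta}\le\frac{2\alpha_v}\delta$$
equal tilts of the kind in Lemma 5. Here we used $\gamma_v\le2$ and $\alpha_v\le1/3$.

Suppose $\mu(v')>0$. Each intermediate weight equals one on $v'$ and is at most $w_v$ everywhere. So each intermediate distribution $\tilde\mu$ satisfies $\mu\le(\mu(v)+R_v)\tilde\mu$ on $v'$. Applying Lemma 5 to every step and summing over the tree gives
$$\sum_x\mu(x)\,\big|U_\mu(x)-U_{\mu_{\{x\}}}(x)\big|\le\frac{C\sqrt\varepsilon}\delta\sum_{v\text{ internal}}\alpha_v\big(\mu(v)+R_v\big).\tag{9}$$

**Bounding the remaining weight.** Fix an internal node $v$. Condition on $\Omega$ and on the bits and selections at all nodes not contained in $v$. This determines $\mu(v)$ and $\mu$ outside $v$. Suppose $\mu(v)>0$.

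The node $v$ is open with probability at most $1/2$. Hence each child $v'$ receives positive mass with probability at most $(1+p(v'))/2\le1-\alpha_v/2$. By convexity in $d_{v'}$, we have $\omega_{v'}+\omega_{v''}\le1+\alpha_v/4$.

Points outside $v$ therefore contribute at most $(1-\alpha_v/4)R_v$ to the conditional mean of $R_{v'}+R_{v''}$. Points inside $v$ contribute $\alpha_v\mu(v)/4$ if $v$ is open, and nothing if it is closed. Thus
$$\mathbb E[R_{v'}+R_{v''}]\le(1-\alpha_v/4)\,\mathbb ER_v+\frac{\alpha_v|v|}{8M}.$$
Sum this inequality over all internal nodes, and separately over the top and middle nodes. Since $R_S=0$, (8) yields
$$\sum_{v\text{ internal}}\alpha_v\,\mathbb ER_v\le\tfrac12\log M,\qquad\sum_{v\in\mathcal C_2}\mathbb ER_v\le\tfrac18\log M.\tag{10}$$
By (8) and (10), the expectation of (9) is at most $C(\sqrt\varepsilon/\delta)\log M$.

An internal bottom node is closed, so its child $v'$ receives the mass with probability $p(v')$. Moreover,
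$$\sqrt{p(v')}\,\omega_{v'}+\sqrt{p(v'')}\,\omega_{v''}\le1.$$
Indeed, the left side is convex in $d_{v'}$, and at either endpoint it is at most $\sqrt{1-\alpha_v}+\alpha_v/4\le1$. It follows that
$$\frac{\mathbb ER_{v'}}{\sqrt{|v'|}}+\frac{\mathbb ER_{v''}}{\sqrt{|v''|}}\le\frac{\mathbb ER_v}{\sqrt{|v|}}.$$
Put $\lambda=R_{\{x\}}/\mu(x)$. Iterating from $\mathcal C_2$ to the leaves and using (10), we get
$$\mathbb E\lambda=\sum_{y\in S}\mathbb ER_{\{y\}}\le(\delta M^{1/3})^{-1/2}\log M.$$
Hence $\Pr(\lambda>1/n)\le M^{c_1-1/6}\log M\le0.1$.

**Proof of (ii).** Write $\nu=\mu_{\{x\}}$, so that $\nu(x)=1/(1+\lambda)$. Suppose $\lambda\le1/n$. Then $\nu(x)\ge1/2$ and $Q_{1_x}^n\le e\,Q_\nu^n$. The first bound of Lemma 5 gives
$$|G_{1_x}(x)-G_\nu(x)|\le e\,\mathbb E_{Y'\sim Q_\nu^n}|g_{Y'}(x)-G_\nu(x)|\le C\sqrt\varepsilon.$$
Now decompose
$$T-\log\mu(x)=[g_Y(x)-G_\mu(x)]+[U_\mu(x)-U_\nu(x)]+[G_\nu(x)-G_{1_x}(x)]-\log\nu(x).$$
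The first bracket is controlled by Lemma 5 and the second by (9). Therefore
$$\mathbb E\big[\,|T-\log\mu(x)|\ \mathbf 1\{\lambda\le1/n\}\big]\le1+C(\sqrt\varepsilon/\delta)\log M.$$
By Markov's inequality, $T$ fails with probability at most $0.1+16/\log M+C\sqrt\varepsilon/\delta$. For small $c_1$, the middle term is at most $0.1$. ∎

## H Proof of Theorem 7

Let $S$ be $\delta$-splittable with $M=|S|\ge2$, and anchored if the estimator is rescaled. Let $\varepsilon=c\delta^2$ with $c$ small. The two conclusions of Lemma 6 then contradict each other, so $2n/\delta>M^{c_1}$.

Next, let $Q$ be uniform on two points of $S$. By flattening, some $f\in\mathcal F$ differs between them by exactly $\delta$. By (6), which also holds for rescaled estimators, the difference of $\log r^*$ between the two points is estimated with mean absolute error at most $\delta/20$. This gives a test of $P=Q$ against $P=Q^f$ with both error probabilities at most $0.1$.

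Since $\mathrm{KL}(Q^f\|Q)\le\delta^2/8$, Pinsker's inequality gives $0.8^2\le n\delta^2/16$. In particular, $n\ge2/\delta$. Hence $n^2>M^{c_1}$ and $n^3\ge(M/\delta)^{c_1}$. Taking the supremum over $S$ completes the proof. ∎

## I Proof of Corollary 9

In each case, the lower bound on $N(\delta)$ comes from a complete tree, so it also applies to rescaled estimators. By Theorem 8 and (2), it suffices to estimate $N(\delta)$ and $\rho_n$.

(a) Repeated halving gives $2^{\lfloor\log_2K\rfloor}\le N(\delta)\le K$ for $\delta\le2/9$. Every $f$ is a convex combination of nondecreasing $\pm1$-valued functions. Doob's maximal inequality therefore gives $\rho_n\le C/\sqrt n$.

(b) Points of a splittable set are at least $9\delta$ apart in the maximum norm, so $N(\delta)\le(1+2/(9\delta))^d$. Conversely, a grid with spacing at least $9\delta$ and $2^j$ points per side can be halved repeatedly along coordinates. Thus $\log N(\delta)=\Theta(d\log(1/\delta))$ for small $\delta$. The maximal inequality for $2d$ sub-Gaussian variables gives $\rho_n\le C\sqrt{\log(2d)/n}$.

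(c) The cube $\{\pm d^{-1/p}\}^d$ is split by its coordinates when $2d^{-1/p}\ge9\delta$. So $\log N(\delta)\ge c_p\delta^{-p}$ for small $\delta$. On this cube, a clipped coordinate equals a flattened coordinate plus a constant. The lower bound therefore uses only linear log-ratios.

For the upper bound, let $x$ be uniform on a splittable set $S$. Let $m_t$ be its conditional mean given the first $t$ splits. At a node $v$, the means of the two children are at least $\gamma_v$ apart in norm. Hence
$$\mathbb E\big[\|m_{t+1}-m_t\|_p\mid v\big]\ge2p(v')p(v'')\gamma_v\ge\alpha_v\gamma_v\ge\delta.$$
Burkholder's inequality [1] states that a real martingale with increments $D_t$ and final value $W$ satisfies $\mathbb E(\sum_tD_t^2)^{p/2}\le C_p\mathbb E|W|^p$. Applying it to each coordinate, and using $p\ge2$, gives
$$\sum_t\mathbb E\|m_{t+1}-m_t\|_p^p\le C_p.$$
The mean depth of a leaf is thus at most $C_p\delta^{-p}$. It is also at least $\log_2|S|$, so $\log N(\delta)\le C_p\delta^{-p}$.

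Khintchine's inequality gives $\rho_n\le C_p/\sqrt n$. Applying Theorems 4 and 7, with $\delta$ equal to suitable constant multiples of $(\log n)^{-1/p}$, gives the stated risk. ∎

## References

[1] D.L. Burkholder, "Distribution function inequalities for martingales," Annals of Probability, vol.1, no.1, pp.19–42, 1973.

[2] P.W. Goldberg, "Some discriminant-based PAC algorithms," Journal of Machine Learning Research, vol.7, pp.283–306, 2006.

[3] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412, 2026.

[4] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," Advances in Mathematics, vol.22, pp.131–145, 1976.

[5] T. Kanamori, T. Suzuki, and M. Sugiyama, "Theoretical analysis of density ratio estimation," IEICE Transactions on Fundamentals, vol.E93-A, no.4, pp.787–798, 2010.

[6] S. Kpotufe, "Lipschitz density-ratios, structured data, and data-driven tuning," Proceedings of the 20th International Conference on Artificial Intelligence and Statistics, 2017.

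[7] B.G. Lindsay, "The geometry of mixture likelihoods: A general theory," Annals of Statistics, vol.11, no.1, pp.86–94, 1983.

[8] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," Machine Learning, vol.2, pp.285–318, 1988.

[9] P.M. Long, R.A. Servedio, and H.U. Simon, "Discriminative learning can succeed where generative learning fails," Information Processing Letters, vol.103, no.4, pp.131–135, 2007.

[10] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," Transactions of the American Mathematical Society, vol.366, pp.1551–1585, 2014.

[11] X. Nguyen, M.J. Wainwright, and M.I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," IEEE Transactions on Information Theory, vol.56, no.11, pp.5847–5861, 2010.

[12] J. Qin, "Inferences for case-control and semiparametric two-sample density ratio models," Biometrika, vol.85, no.3, 1998.

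[13] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," Journal of Machine Learning Research, vol.16, pp.155–186, 2015.

[14] L.J. Schulman, "Coding for interactive communication," IEEE Transactions on Information Theory, vol.42, no.6, pp.1745–1756, 1996.

[15] S. Shalev-Shwartz and S. Ben-David, Understanding Machine Learning, Cambridge University Press, 2014.

[16] H. Shimodaira, "Improving predictive inference under covariate shift by weighting the log-likelihood function," Journal of Statistical Planning and Inference, vol.90, no.2, pp.227–244, 2000.

[17] M. Sugiyama, T. Suzuki, S. Nakajima, H. Kashima, P. von Bünau, and M. Kawanabe, "Direct importance estimation for covariate shift adaptation," Annals of the Institute of Statistical Mathematics, vol.60, no.4, pp.699–746, 2008.

[18] V.N. Vapnik, Statistical Learning Theory, Wiley, New York, 1998.
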